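# Fake Data Injection on Stochastic Bandits: A Regret Threshold at log T log log T

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake data injection lets an attacker add bounded records to a bandit learner's history while genuine feedback stays intact. Known attacks in this model need a learner that rarely pulls an empirically dominated arm. We determine how far this hypothesis can be replaced by a regret bound. We consider all randomized learners that act on sample counts and empirical means alone and do not know the horizon. With two arms, every such learner with regret $o(\log T\log\log T)$ can be driven to the target arm by $o(T)$ fake records, at almost all scales of the horizon. This rate is exact. For any number of arms, we construct such a learner with regret $O(\log T\log\log T+C\log^4(eT/C))$ under an unknown number $C$ of adaptive injections, so no sublinear attack succeeds against it. A variant has regret $O(\log T+C\log^3T)$.

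## 1 Introduction

Bandit algorithms learn from user feedback, and some of that feedback may be fabricated. Zeng et al. (2025) formalized this threat as *fake data injection*: the attacker appends valid arm–reward records, and the learner absorbs them into its counts and means. They attack UCB with $O(\log T)$ records. They extend the attack to *suppression-bounded* learners, which pull an arm only a limited number of times while its empirical mean is dominated.

However, suppression-boundedness is an assumption about how a learner behaves under attack. No such assumption is needed when rewards can be overwritten, because polylogarithmic regret then already implies a cheap attack (Rangi et al., 2022). An injecting attacker cannot hide a genuine pull of a good arm, and a learner may react to that pull by exploring more.

This raises three questions about learners that keep only counts and means: (i) does small regret alone imply a sublinear attack, (ii) how small must the regret be, and (iii) can the attack remain logarithmically cheap? For two arms, we show that the threshold is $\log T\log\log T$, and that even below it an attack may need $T/\operatorname{polylog}T$ records.

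### 1.1 Our Contributions

- **An attack without structural assumptions.** Every two-armed count-mean learner with regret $o(\log T\log\log T)$ admits a successful attack at a density-one set of dyadic scales (Theorem 4.2). The policy need not be monotone, continuous or suppression-bounded.

- **A matching defense.** For any number of arms, we give a count-mean learner with regret $O(\log T\log\log T)$ whose regret stays sublinear under every sublinear injection budget (Theorem 5.1). The threshold in the attack therefore cannot be raised.

- **A nearly linear lower bound at logarithmic regret.** A variant has regret $O(\log T)$, and forcing it onto a suboptimal arm takes $\Omega(T/\log^3T)$ records.

Full proofs appear in Appendices A and B.

### 1.2 Related Work

Attacks that overwrite rewards were developed by Jun et al. (2018), Liu and Shroff (2019), Rangi et al. (2022) and Zuo (2024). We borrow from this line the idea of imitating an instance in which the target is optimal. Xu et al. (2021) show that every *mean-based* learner with sublinear regret has an instance on which $o(T)$ corruptions cause linear regret. Their attacker overwrites feedback, and their class restricts the form of the policy.

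For injection, the closest works are Zeng et al. (2025) and Zeng et al. (2026). The latter proves cost lower bounds for offline attacks on UCB and handles targets at the bottom of the reward range. Its general attack still assumes suppression-boundedness.

On the defense side, Lykouris et al. (2018), Gupta et al. (2019) and Zimmert and Seldin (2021) resist corruptions chosen before the learner's draw. These learners store layers, epochs or importance-weighted sums, which counts and means do not determine. The smoothed myopic response of Zuo (2024) uses only means, but has linear regret. Like Gupta et al., we compare an arm's accumulated reward with its *intended* number of pulls. Our construction makes that comparison without storing any additional state.

## 2 Preliminaries

### 2.1 Stochastic Bandits and Fake Data Injection

Arm $i\in\{1,\dots,K\}$ has reward distribution $\nu_i$ on $[0,1]$, with mean $\mu_i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The target is arm $K$.

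Each round adds one record to the history. The attacker sees the whole past. It either appends a fake record $(i,r)$ with $r\in[0,1]$ or lets the learner play. In the second case the learner draws an arm, and the genuine record is appended unchanged.

After $t$ rounds, $N_i(t)$ and $\hat\mu_i(t)$ are the count and mean of all records of arm $i$, with $\hat\mu_i=0$ if there are none. Of these records, $N_i^0(t)$ are genuine. The regret is $R(T)=\mathbb E\sum_i\Delta_iN_i^0(T)$.

Following Zeng et al. (2025), an attack is *successful* if it obtains $T-o(T)$ genuine target pulls with $o(T)$ fake records. Their reward-deviation cost is then also $o(T)$. Define
$$\operatorname{cost}(T)\triangleq\inf_{\text{attacks}}\frac{\mathbb E[T-N_K^0(T)]}{T}.$$
The numerator counts both fake records and genuine non-target pulls. Attacks that succeed with probability tending to one exist along a sequence of horizons exactly when $\operatorname{cost}(T)\to0$ along it.

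### 2.2 Previous Guarantee and Limitations

Suppose a learner pulls arm $i$ at most $B_i$ more times while its empirical mean remains dominated. Under a margin condition on $\mu_K$, Zeng et al. (2025) suppress that arm with $O(N_i^0+B_i)$ records, where $N_i^0$ is its genuine count at the time of injection.

This gives a successful attack when $N_i^0+B_i=o(T)$. A regret bound does not supply such a $B_i$, since it says almost nothing about states that are very unlikely without an attack.

## 3 Learner Model: Counts and Means

In the injection model, a record acts by changing a count, a mean and the round counter. We study all learners whose memory consists of these quantities.

**Definition 3.1.** A *count-mean learner* is a measurable map $\pi$ from $(N_i,\hat\mu_i)_{i\le K}$ to distributions over arms. It does not depend on the horizon, and each draw uses fresh randomness.

The round counter $t=\sum_iN_i$ is available to $\pi$. The class includes UCB, Thompson Sampling and $\epsilon$-greedy in their usual horizon-free forms.

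The *state* of an arm is the pair (count, reward sum). Injection can move an arm from $(n,z)$ to $(n',z')$ exactly when
$$0\le z'-z\le n'-n.\tag{1}$$
We then call the second state *reachable* from the first.

## 4 Attack Strategy

In this section $K=2$ and $\mu_2\in(0,1)$. The *reference instance* is $(\operatorname{Ber}(\mu_2/2),\nu_2)$, in which the target is optimal. Let $R^\circ(T)$ be the learner's regret on it without attack.

The attacker places the learner in states where it rarely pulls arm 1. A genuine pull of arm 1 cannot be undone, so the attacker needs further quiet states that remain reachable afterward. We show that small regret forces enough of them to exist.

### 4.1 The Scheduling Lemma

Consider *blocks* $s=0,\dots,m-1$ and numbers $\lambda_s(n)\in[0,1]$ for integers $n\ge0$. Their *birth chain* starts at $B_0=0$. In block $s$ it moves up by one with probability $\lambda_s(B_s)$ and otherwise stays put.

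Partition the nonnegative integers into finite intervals, called *runs*. Let $\ell_n$ be the length of the run containing $n$. Let $n^+$ be the last element of that run plus two.

A *window* $I$ consists of $w$ consecutive blocks. Given an integer $M\ge1$, a *schedule* is a nondecreasing sequence $(n_s)_{s\in I}$ in $\{0,\dots,M\}$. Put
$$W_s\triangleq\#\{s'\in I:s'\ge s,\ n_{s'}<n_s^+\},\qquad \mathcal L(I)\triangleq\min_{\text{schedules}}\frac1w\sum_{s\in I}\min\{1,\lambda_s(n_s)W_s\}.$$
In the attack, skipping block $s$ loses one block, and a pull of arm 1 in that block loses at most $W_s$ blocks.

**Lemma 4.1 (Scheduling).** Suppose $\Pr(B_m\le M)\ge1/2$. Let $\mathcal I$ be a family of windows in which each block occurs at most $L$ times. For all $X\ge1$ and $\epsilon\in(0,1]$,
$$\sum_{I\in\mathcal I}\mathcal L(I)\le12\epsilon|\mathcal I|+\frac{12Le^{2X}}X+\frac{14L(M+1)}w+\frac{12L\ln(1+1/\epsilon)}{\epsilon X}\sum_{n=0}^M\ell_n^2.$$

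*Proof sketch.* Condition the chain on $B_m\le M$. The schedule follows its upper $e^{-x}$-quantile, with $x$ starting at a random point and increasing by $X$ over the window. Where quantiles are dense, the schedule quickly passes $n_s^+$. Where they are sparse, it mostly sits on an atom much heavier than the tail above it, so the chain rarely moves. See Appendix A.1. ∎

### 4.2 Scheduled Injection

Fix a binary sequence $\omega$ and let $y_n=(n,\omega_1+\dots+\omega_n)$. The runs are the maximal intervals of $n$ on which $\omega_{n+1}$ is constant. The segment $\omega_{n+1},\dots,\omega_{n^+}$ contains both a zero and a one. By (1),
$$\text{after any one record is added to }y_n,\text{ every }y_{n'}\text{ with }n'\ge n^+\text{ is reachable.}\tag{2}$$

Blocks are intervals $[\tau_s,\tau_{s+1}]$ of the target count. Put $\tau_s'=\tau_{s+1}-\lceil\tau_s^{3/4}\rceil$. A target state $(n,z)$ is *typical* if $|z-\mu_2n|\le n^{2/3}$.

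Start the learner with arm 1 at $y_n$ and the target at a typical state of count $\tau_s$. Consider the probability that, without injection, it pulls arm 1 before the target count reaches $\tau'_s$. Let $\lambda_s(n)$ be the infimum of this probability over the typical states.

> **Algorithm 1: Scheduled Injection**
>
> **Input:** a window $I$ and a schedule attaining $\mathcal L(I)$.
>
> For each block $s\in I$ in order:
> 1. Skip the block if $\lambda_s(n_s)W_s\ge1$ or $y_{n_s}$ is not reachable.
> 2. Otherwise, inject records that move arm 1 to $y_{n_s}$ and the target to a typical state of count $\tau_s$ nearly attaining $\lambda_s(n_s)$.
> 3. Let the learner play until it pulls arm 1 or the target count reaches $\tau_s'$.
>
> Finally, pad the target count to the end of the window with fake records.

**Theorem 4.2.** There is a constant $c$, depending only on $\mu_2$, such that for every count-mean learner, every $\nu_1$ and every integer $u\ge2$,
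$$\frac1u\sum_{j=1}^u\ \max_{2^{j-1}<T\le2^j}\operatorname{cost}(T)\le c\,\kappa_u^{1/3},\qquad \kappa_u\triangleq\frac{R^\circ(2^{u+1})+u}{u\ln u}.$$
In particular, if $R^\circ(T)=o(\log T\log\log T)$, there is a set $\mathcal J\subseteq\mathbb N$ of density one such that $\operatorname{cost}(T)\to0$ along the horizons with $\lceil\log_2T\rceil\in\mathcal J$.

The proof is in Appendix A.2. The iterated logarithm arises as follows. Over $u\approx\log_2T$ doublings, Lemma 4.1 can use quantiles down to $u^{-1/2}$, a range of order $\ln u$ on the logarithmic scale. The learner makes only $O(\kappa_u\ln u)$ exploratory pulls in an average doubling.

**Remark 4.3.** The attack uses $\pi$, $\nu_2$ and the horizon, but not $\nu_1$. If genuine rewards are binary, restricting all sums to integers makes the fake rewards binary too.

## 5 Defense Strategy

We now allow any $K\ge2$. An attacker can lower an empirical mean, but it cannot lower the *score*
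$$S_i(t)\triangleq N_i(t)\bigl(1+\hat\mu_i(t)\bigr),$$
which every record of arm $i$ increases by an amount in $[1,2]$. Our learner explores an arm slowly only while its score lies in one of a few narrow moving intervals, called *lanes*.

### 5.1 Lane Exploration

Fix $p\in\{0,1\}$ and $A=e^{10}K^2$. Let $k_0$ be a large absolute constant, chosen in Appendix B.1. For $k\ge k_0$, define
$$g_k(t)=\ln(A+8^{-k}t),\qquad \Lambda_k(t)=8^kg_k(t)\bigl(\ln g_k(t)\bigr)^p,\qquad \Gamma_k(t)=2^k\ln g_k(t)+\frac{8^k}{g_k(t)^2}.$$
Lane $k$ is $[\Lambda_k(t),\Lambda_k(t)+\Gamma_k(t)]$. Its speed is $\delta_k(t)=\Lambda_k(t+1)-\Lambda_k(t)$.

> **Algorithm 2: Lane Exploration**
>
> Given a history of $t$ records:
> 1. Let the *leader* be the first arm with the largest empirical mean, $\hat\mu_{\max}$.
> 2. Call any other arm *parked* if its score lies in some lane $k$. Give it probability $(1+2^{-k})\,\delta_k(t)/(1+\hat\mu_{\max})$.
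> 3. Give each remaining non-leader probability $1/K$, and give the rest to the leader.

Appendix B checks that the lanes are disjoint and the probabilities are valid.

A parked arm whose true mean exceeds $\hat\mu_{\max}$ gains score faster than its lane moves, so it escapes. An arm that is clearly worse than the leader falls back to the lower edge. The first term of $\Gamma_k$ keeps such an arm from crossing by chance. The second keeps a few fake records from pushing it across.

**Theorem 5.1.** Fix any instance $\nu$. For all $T\ge3$ and every adaptive attack with at most $C\le T$ fake records, Lane Exploration satisfies
$$R(T)\le\begin{cases}c_\nu\bigl(\log T\log\log T+C\log^4(eT/C)\bigr),&p=1,\\[2pt] c_\nu\bigl(\log T+C\log^3T\bigr),&p=0.\end{cases}$$
Here $c_\nu$ depends only on $K$ and the smallest positive gap, and the terms in $C$ vanish when $C=0$. The learner knows none of $C$, $T$ and $\nu$.

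### 5.2 The Threshold

**Corollary 5.2.**

1. Let $K=2$ and $\mu_2\in(0,1)$. Every count-mean learner with $\liminf_T\operatorname{cost}(T)>0$ has $R^\circ(T)=\Omega(\log T\log\log T)$.
2. For any $K$, Lane Exploration with $p=1$ has regret $O(\log T\log\log T)$ without attack. It has $\liminf_T\operatorname{cost}(T)>0$ for every suboptimal target.
3. With $p=0$, it has regret $O(\log T)$ without attack. It has $\operatorname{cost}(T)=\Omega(\log^{-3}T)$ for every suboptimal target.

*Proof.* In part 1, Theorem 4.2 gives $\liminf_u\kappa_u>0$, and $R^\circ$ is nondecreasing.

For parts 2 and 3, suppose an attack has $\mathbb E[T-N_K^0(T)]\le\epsilon T$ with $\epsilon\le1/4$. Forbid it to inject more than $\lceil2\epsilon T\rceil$ records. By Markov's inequality, with probability at least $1/2$ this changes nothing and $N_K^0(T)\ge T/2$. Hence $R(T)\ge\Delta_KT/4$. Theorem 5.1 now forces $\epsilon=\Omega(1)$ for $p=1$ and $\epsilon=\Omega(\log^{-3}T)$ for $p=0$. ∎

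**Remark 5.3.** For two-armed count-mean learners and almost all scales, the sublinear suppression bound assumed by Zeng et al. (2025) can thus be replaced by regret $o(\log T\log\log T)$. It cannot be replaced by regret $O(\log T\log\log T)$. Their logarithmic attack cost does not extend even to all learners with logarithmic regret.

## 6 Concluding Remarks

For horizon-free two-armed learners that keep only counts and means, the least regret compatible with resisting every sublinear injection attack is $\Theta(\log T\log\log T)$.

Several limitations remain. The defense holds for all $K$, but the attack is proved only for $K=2$. With more arms, the non-target counts are not totally ordered, and we do not know whether the threshold is smaller. The attack covers almost all scales rather than every horizon. It uses large batches, and we do not claim that it is computationally efficient. Finally, the constant $c_\nu$ from our proof is large and superpolynomial in the inverse gap, and we have not optimized the logarithmic factors multiplying $C$.

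## Appendix A: Proofs for the Attack

### A.1 Proof of the Scheduling Lemma

**The conditioned chain.** We use Doob's conditioning of a Markov chain. Let $\psi_s(n)$ be the probability that the chain, started at $n$ in block $s$, ends at or below $M$. Write $\Pr^*=\Pr(\cdot\mid B_m\le M)$ and define
$$G_s(n)={\Pr}^*(B_s\ge n),\quad P_s(n)=G_s(n)-G_s(n+1),\quad F_s(n)=G_{s+1}(n+1)-G_s(n+1).$$
Thus $F_s(n)=\Pr^*(B_s=n,B_{s+1}=n+1)\le P_s(n)$.

Call $(s,n)$ *bad* if $\psi_{s+1}(n+1)<\psi_s(n)/4$, and *good* otherwise. If $P_s(n)>0$, then $F_s(n)/P_s(n)=\lambda_s(n)\psi_{s+1}(n+1)/\psi_s(n)$. Hence such a pair, if good, satisfies
$$\lambda_s(n)\le4F_s(n)/P_s(n).\tag{3}$$

The process $Q_s=\psi_s(B_s)$ is a $[0,1]$-valued martingale under $\Pr$. When $Q_s>0$,
$$\mathbb E\bigl[\sqrt{Q_s}-\sqrt{Q_{s+1}}\mid B_s\bigr]=\frac{\mathbb E\bigl[(\sqrt{Q_s}-\sqrt{Q_{s+1}})^2\mid B_s\bigr]}{2\sqrt{Q_s}}.$$
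This is nonnegative, and at a bad pair it is at least $\lambda_s(B_s)Q_s/8$. Sum over $s$ and use $P_s(n)=\Pr(B_s=n)\psi_s(n)/Q_0$ to obtain
$$\sum_{(s,n)\text{ bad}}P_s(n)\lambda_s(n)\le8/\sqrt{Q_0}\le12.\tag{4}$$

**A random schedule.** Let $\phi_s(n)=-\ln G_s(n)\in[0,\infty]$. For $x\ge0$, let $q_s(x)$ be the unique $n$ with $\phi_s(n)\le x<\phi_s(n+1)$. It lies in $\{0,\dots,M\}$, is nondecreasing in both $s$ and $x$, and satisfies $P_s(q_s(x))>0$.

For a window starting at block $a$, draw $U$ uniformly from $[0,X]$ and set
$$x_s=U+(s-a)X/w,\qquad n_s=q_s(x_s).$$
Each $x_s$ lies in $[0,2X]$ and has density at most $1/X$. With $f(\alpha)=1/\max\{\alpha,e^{-2X}\}$, the substitution $\alpha=e^{-x}$ gives
$$\Pr(n_s=n)\le\frac1X\int_{G_s(n+1)}^{G_s(n)}f,\qquad \int_0^1f=1+2X\le3X.\tag{5}$$

Put $\beta=\ln(1+1/\epsilon)$ and $D=w\beta/(\epsilon X)$. Call a block good or bad according to $(s,n_s)$. Also call it

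- *moving* if $q_{s+1}(x_s)>n_s$;
- *short* if $W_s\le1+D\ell_{n_s}^2$;
- *deep* if $x_s\ge\phi_s(n_s)+\beta\ell_{n_s}$.

We bound the expected sum of $\min\{1,\lambda_s(n_s)W_s\}$ over all windows. The following five cases cover every block.

*Case 1: bad blocks.* Use $W_s\le w$ and $f\le e^{2X}$. By (4) and (5), the contribution is at most $12Lwe^{2X}/X$.

*Case 2: moving blocks.* For each fixed $x$, at most $M$ blocks have $q_{s+1}(x)>q_s(x)$. Integrating over $[0,2X]$ bounds the contribution by $2LM$.

*Case 3: good short blocks.* Since $f$ is nonincreasing and $F_s(n)\le P_s(n)$,
$$\frac{F_s(n)}{P_s(n)}\int_{G_s(n+1)}^{G_s(n)}f\le\int_{G_s(n+1)}^{G_{s+1}(n+1)}f.$$
The right side telescopes in $s$. By (3) and (5), for each $n$ the sum of $\Pr(n_s=n)\lambda_s(n)$ over all windows and good pairs $(s,n)$ is at most $12L$. The contribution is at most $12L\sum_{n\le M}(1+D\ell_n^2)$.

*Case 4: good deep blocks that are not moving.* Fix a window, the value of $U$, and an integer $n$. Every such block with $n_s=n$ satisfies
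$$G_s(n)\ge e^{\beta\ell_n-x_s}\ge(1+\ell_n/\epsilon)e^{-x_s},\qquad G_s(n+1)\le G_{s+1}(n+1)<e^{-x_s}.$$
Thus $P_s(n)\ge(\ell_n/\epsilon)e^{-x_s}$. Let $s^*$ be the last of these blocks. Summing (3) over them gives
$$\sum_s\lambda_s(n)\le\frac{4\epsilon}{\ell_n}e^{x_{s^*}}\sum_{s\le s^*}F_s(n)=\frac{4\epsilon}{\ell_n}e^{x_{s^*}}G_{s^*+1}(n+1)\le\frac{4\epsilon}{\ell_n}.$$

For a run $J$, let $\bar J$ be $J$ together with the next integer. If $n_s\in J$, then $W_s$ is at most the number of blocks that the schedule spends in $\bar J$. So the run contributes at most $4\epsilon$ times that number. Each integer lies in at most two sets $\bar J$, giving at most $8\epsilon w$ per window.

*Case 5: blocks that are neither short nor deep.* Fix $s$. For each run $J$, define the deterministic interval
$$E_J=\{x\in[0,2X]:q_s(x)\in\bar J\}.$$
These intervals have total length at most $4X$. Call $J$ *wide* if $E_J$ has length greater than $\beta|J|^2/\epsilon$. Then $\sum_{J\text{ wide}}\beta|J|^2\le4\epsilon X$.

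Suppose $n_s\in J$ and block $s$ is not short. Put $s'=s+W_s-1$. Since $n_s\le q_s(x_{s'})\le n_{s'}<n_s^+$, both $x_s$ and $x_{s'}$ lie in $E_J$. Their distance exceeds $D|J|^2X/w=\beta|J|^2/\epsilon$, so $J$ is wide.

The values of $x_s$ for which $n_s\in J$ and the block is not deep have measure at most $\beta|J|^2$. Case 5 therefore has probability at most $4\epsilon$, and contributes at most $4\epsilon w$ per window.

Add the five bounds and divide by $w$. The best schedule is no worse than the average of the random one. ∎

### A.2 Proof of Theorem 4.2

Write $\mu=\mu_2$ and $\kappa=\kappa_u$. Constants depend only on $\mu$. We may assume that $\kappa$ is below a small constant, since otherwise the claim is trivial. As $\kappa\ge1/\ln u$, this also makes $u$ large. Set
$$L=\lceil\log_2(1/\kappa)\rceil,\qquad j_0=\lceil\sqrt u\rceil,\qquad M=\lceil16\kappa u\ln u/\mu\rceil\le2^u.$$

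Let $H$ be the power of two in $[u,2u)$. For $j_0<j\le u$, divide $[2^{j-1},2^j]$ into $H$ equal blocks. Their endpoints are $2^{j_0}=\tau_0<\dots<\tau_m=2^u$, and $\tau_s<\tau_s'$ for large $u$. For $j_0+L\le j\le u$, let $I_j$ be the window of $w=LH$ blocks between $2^{j-L}$ and $2^j$.

**Step 1: choosing $\omega$.** Run the learner on the reference instance without attack, with $\omega$ as the reward stream of arm 1. Let $B_s'$ be the count of arm 1 when the target count first equals $\tau_s$. Set $B_s'=\infty$ if this never happens, or if the target state was atypical at one of the counts $\tau_0,\dots,\tau_s$.

We have $\mathbb EN_1(2^{u+1})=2R^\circ(2^{u+1})/\mu\le M/8$. If $N_1(2^{u+1})\le M$, the target count has reached $2^u$ by that round. Markov's and Hoeffding's inequalities give
$$\Pr(B_m'>M)\le\frac18+\sum_{s=0}^m2e^{-2\tau_s^{1/3}}\le\frac16.$$
So $\Pr(B_m'\le M\mid\omega)\ge1/2$ with probability at least $2/3$ over $\omega$. Run lengths have geometric tails, so $\mathbb E\ell_n^2=O(1)$ uniformly in $n$. By Markov's inequality, we can fix $\omega$ with finite runs such that
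$$\Pr(B_m'\le M\mid\omega)\ge\tfrac12,\qquad\sum_{n\le M}\ell_n^2=O(M).$$

Given the past and $B_s'=n<\infty$, we have $B_{s+1}'\ge n+1$ with probability at least $\lambda_s(n)$. Backward induction gives $\psi_s(n)\ge\psi_{s+1}(n+1)\ge\psi_s(n+1)$. Hence $\psi_s(B_s')$ is a supermartingale, where $\psi_s(\infty)=0$. It follows that
$$\Pr(B_m\le M)=\psi_0(0)\ge\Pr(B_m'\le M\mid\omega)\ge\tfrac12.$$
Apply Lemma 4.1 with $X=\frac14\ln u$ and $\epsilon=\sqrt\kappa$:
$$\frac1u\sum_j\mathcal L(I_j)=O\Bigl(\sqrt\kappa+\frac L{\sqrt u}+\frac{\kappa\ln u}u+L^2\sqrt\kappa\Bigr)=O(L^2\sqrt\kappa).\tag{6}$$

**Step 2: feasibility.** Run Algorithm 1 on $I_j$ in the true instance. Its first injection is feasible because the history is empty.

A played block $s$ contains at most $\tau_s$ target pulls. By Hoeffding's maximal inequality, except with probability $2e^{-2\tau_s^{1/3}}$, it ends at a target state $(n,z)$ with $n\le\tau_s'$ and $|z-\mu n|\le2\tau_s^{2/3}$.

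Let $(\tau_{s'},z')$ be typical, with $s'>s$. Then $\tau_{s'}-n\ge(\tau_{s'}/2)^{3/4}$, so
$$|z'-z-\mu(\tau_{s'}-n)|\le3\tau_{s'}^{2/3}\le\min\{\mu,1-\mu\}(\tau_{s'}-n).$$
By (1), this state is reachable. If one of the Hoeffding bounds fails, the attacker gives up. This has total probability $O(1/u)$.

**Step 3: cost.** Call a block *lost* if it is skipped or ends with a pull of arm 1. By (2), $y_{n_s}$ can be unreachable only if the last played block $s'$ ended with a pull of arm 1 and $n_s<n_{s'}^+$. A pull in block $s'$ therefore accounts for at most $W_{s'}$ lost blocks, including itself.

The expected number of lost blocks is thus at most $w\mathcal L(I_j)$, up to an arbitrarily small error from approximating the infima.

The attack produces at least $2^j$ records. The number that are not genuine target pulls is at most
$$2^{j-L}+w\lceil2^{3j/4}\rceil+(M+1)+\frac{2^{j-1}}H\cdot\#\{\text{lost blocks}\}.$$
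These terms cover the initial target records, the block margins, all records of arm 1, and the lost blocks. Since $j\ge\sqrt u$, every $T\in(2^{j-1},2^j]$ satisfies
$$\operatorname{cost}(T)\le2^{1-L}+L\,\mathcal L(I_j)+O(1/u).$$

Average over $j$, using (6) and bounding the first $j_0+L$ scales by one. The result is $O(L^3\sqrt\kappa)=O(\kappa^{1/3})$.

Finally, a nonnegative sequence whose averages tend to zero itself tends to zero along a set of density one. This gives the last assertion. ∎

## Appendix B: Proofs for the Defense

We first check that Algorithm 2 is well defined. Always $g_k\ge10$. Moreover,
$$10\le g\le g'\le\tfrac54g\quad\Longrightarrow\quad\ln g'\le1.1\ln g\ \text{ and }\ g'(\ln g')^p\le\tfrac32g(\ln g)^p.\tag{7}$$
Since $g_{k+1}\le g_k\le g_{k+1}+\ln8$, this gives $\Lambda_{k+1}\ge4\Lambda_k$. Also $\Gamma_k\le\Lambda_k$, so the lanes are disjoint. Next,
$$\Lambda_k'(t)=\frac{(1+\ln g_k(t))^p}{A+8^{-k}t}\le A^{-1/2}\le\frac1{2K}.\tag{8}$$
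So each parked arm has probability at most $1/K$, and every other arm has probability at least $1/K$.

*Step $t$* takes the history from $t$ records to $t+1$. Let $\xi_i(t)\in[0,2]$ be the score that arm $i$ gains from a genuine record in this step. Let $\bar\xi_i(t)$ be its conditional mean given the past and the attacker's decision. It equals $(1+\mu_i)\pi_i$ in a genuine step and zero in a fake one.

**Lemma B.1.** Let $\alpha$ be a stopping time, $\theta\in(0,1]$ and $b>0$. Each of the following holds for all $t\ge\alpha$ with probability at least $1-e^{-b}$, where sums run over the steps in $[\alpha,t)$:
$$\sum\xi_i\le(1+\theta)\sum\bar\xi_i+2b/\theta,\qquad\sum\xi_i\ge(1-\theta)\sum\bar\xi_i-2b/\theta.$$

*Proof.* For $0\le a\le\theta$, we have $e^a\le1+(1+\theta)a$ and $e^{-a}\le1-(1-\theta)a$. Take $a=\theta\xi_i/2$ and apply Ville's inequality to the resulting exponential supermartingales. ∎

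Let $\Delta$ be the smallest positive gap; if there is none, the regret is zero. Continue the process beyond $T$ without injection. Let $\rho_0\ge8^{k_0}$ be sufficiently large in terms of $K$ and $\Delta$.

For an integer $h$, put $V=8^h$ and $\rho=V/(C+1)$. Call $h$ *admissible* if
$$\rho\ge\rho_0,\qquad V\ge2C\,g_h(T)^2,\qquad\text{and, when }p=0,\quad\rho\ge\ln(A+V).\tag{9}$$
Fix an admissible $h$, and set $Y=V\rho^{-1/2}$ and $Z=\lceil V\rho^{-1/10}\rceil$.

Call a step *irregular* if it is fake, or if some arm with fewer than $Y$ records is not parked. Other steps are *regular*. Let $\mathcal E$ be the event that

- $|\hat\mu_i(t)-\mu_i|\le\Delta/8$ whenever $N_i(t)\ge Y$; and
- there are at most $3K^2Y$ irregular steps.

We claim that $\Pr(\mathcal E)\ge1-2\rho^{-2}$. An arm with at least $Y$ records has at least $Y/2$ genuine ones, and fake records shift its mean by at most $C/Y\le\Delta/16$. The first property thus fails with probability at most $\sum_{n\ge Y/2}2Ke^{-n\Delta^2/128}$.

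For the second, an arm that is not parked is pulled with probability at least $1/K$ in each genuine step. By the Chernoff bound, it gets at least $Y$ pulls within $\lceil2KY\rceil$ such steps, except with probability $e^{-Y/4}$. This leaves at most $C+K\lceil2KY\rceil\le3K^2Y$ irregular steps. Since $Y\ge\sqrt\rho$, the claim follows for large $\rho_0$.

### B.1 An Optimal Arm Recovers

**Lemma B.2.** With probability at least $1-3\rho^{-2}$, the event $\mathcal E$ holds and some optimal arm has at least $Y$ records at time $V$.

*Proof.* Label an optimal arm 1. For each $k\ge k_0$ with $8^k\le Y$, let $\alpha_k$ be the first time $t\ge Z$ at which $S_1(t)$ is in lane $k$. Put
$$\gamma_k=\max\{2^{-k},\Delta/4\},\qquad b_k=k+2\ln\rho.$$
Apply the lower bound of Lemma B.1 from $\alpha_k$, with $\theta=\gamma_k/4$ and $b=b_k$. The total failure probability is at most $\rho^{-2}$. Assume these bounds and $\mathcal E$. Suppose, for a contradiction, that every optimal arm has fewer than $Y$ records at time $V$.

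Then $S_1<2Y$ up to time $V$, so arm 1 visits only lanes with $8^k\le Y$. For these lanes, $8^{-k}Z\ge\rho^{2/5}\ge A$, and
$$g_k(Z)\ge\tfrac25\ln\rho+\ln(8^{-k}Y),\qquad g_k(V)\le g_k(Z)+\tfrac1{10}\ln\rho\le\tfrac54g_k(Z).\tag{10}$$
By (7), during $[Z,V]$ lane $k$ stays inside $[\Lambda_k(Z),3\Lambda_k(Z)]$. These ranges are disjoint. By (7) and (8), for $Z\le t<V$ the speed $\delta_k(t)$ is within absolute constant factors of $v_k/t$, where $v_k=8^k(\ln g_k(Z))^p$.

For each lane visited during $[Z,V]$, let $\beta_k\le V$ be the time of the last visit. Since $S_1$ is nondecreasing, the intervals $[\alpha_k,\beta_k]$ are disjoint.

In a regular step $t\in[Z,V)$, arm 1 is parked in some lane $k$, so $t\in[\alpha_k,\beta_k]$. The leader is not parked, so it has at least $Y$ records and is suboptimal. Thus $\hat\mu_{\max}\le\mu^*-7\Delta/8$, and
$$\bar\xi_1(t)\ge(1+2^{-k})(1+7\Delta/16)\,\delta_k(t)\ge(1+\gamma_k)\,\delta_k(t).$$

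Let $D_k$ and $D_k'$ be the sums of $\delta_k(t)$ over the regular and irregular steps of $[\alpha_k,\beta_k)$, respectively. Fake records cannot decrease the score, so
$$(1+\gamma_k/2)D_k-8b_k/\gamma_k\le S_1(\beta_k)-S_1(\alpha_k)\le D_k+D_k'+\Gamma_k(\beta_k).$$
Solve for $D_k$ and divide by $v_k$. If the interval contains $\iota_k$ irregular steps, then, with an absolute implied constant,
$$\sum_{\substack{t\in[\alpha_k,\beta_k)\\t\text{ regular}}}\frac1t=O\left(\frac{\iota_k}{\Delta Z}+\frac1{\Delta g_k(Z)^2}+2^{-k}\bigl(\ln g_k(Z)\bigr)^{1-p}+2^{-k}b_k\right).$$
The first two terms use $\gamma_k\ge\Delta/4$, and the last two use $\gamma_k\ge2^{-k}$.

By (9), $(\ln g_k(Z))^{1-p}\le\ln\rho$. By (10), $\sum_kg_k(Z)^{-2}=O(1/\ln\rho)$. The steps not yet counted are the irregular ones and the endpoints $\beta_k$, at most $4K^2Y$ in all. Therefore
$$\frac{\ln\rho}{10}-1\le\sum_{t=Z}^{V-1}\frac1t\le c_1\left(\frac{K^2}{\Delta\rho^{2/5}}+\frac1{\Delta\ln\rho}+k_02^{-k_0}\ln\rho\right),$$
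where $c_1$ is absolute and independent of $k_0$. Choose $k_0$ so that $c_1k_02^{-k_0}\le1/20$. For large $\rho_0$, the inequality is false. ∎

### B.2 Suboptimal Arms Do Not Cross

**Lemma B.3.** For every admissible $h$,
$$\Pr\Bigl(\max_{i:\Delta_i>0}N_i(T)>2\Lambda_h(T)\Bigr)\le(2K+3)\rho^{-2}.$$

*Proof.* For each suboptimal $i$ and each $n\ge1$, apply the upper bound of Lemma B.1 from the time at which $N_i$ first equals $n$. Use $\theta=\Delta/8$ and $b=2\ln(n\rho)$. The total failure probability is at most $2K\rho^{-2}$. Assume these bounds and the conclusion of Lemma B.2.

Suppose $t\le T$ is the first time at which a given suboptimal arm $i$ has $S_i(t)>\Lambda_h(t)+\Gamma_h(t)$. Let $\alpha$ be the least time such that $S_i\ge\Lambda_h$ throughout $[\alpha,t]$. Since $\Lambda_h$ increases, arm $i$ has just received a record at time $\alpha$, say its $n$th. Hence
$$n\le S_i(\alpha)\le\Lambda_h(\alpha)+2\le2\Lambda_h(t).$$

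During $[\alpha,t)$ we have $S_i\ge10V$, so both $N_i$ and the time are at least $5V$. Consequently $\hat\mu_i\le\mu^*-7\Delta/8$ and $\hat\mu_{\max}\ge\mu^*-\Delta/8$. Arm $i$ is therefore parked in lane $h$. As $2^{-h}\le\Delta/8$ for large $\rho_0$,
$$(1+\theta)\bar\xi_i\le(1+\Delta/8)^2(1-7\Delta/16)\,\delta_h\le\delta_h.$$
Fake records add at most $2C$ to the score, so
$$S_i(t)\le\Lambda_h(t)+2+2C+\frac{32}\Delta\ln(n\rho).$$

Write $g=g_h(t)$. Using $n\le2Vg^2$ and $\rho\le V$, we obtain
$$V^{1/3}\ln g+\frac V{g^2}=\Gamma_h(t)<2+2C+\frac{32}\Delta\ln(2V^2g^2).$$
By (9), $V/g^2\ge2C$. Since $g\ge10$ and $V\ge\rho_0$, the inequality is false for large $\rho_0$.

Thus $N_i(T)\le S_i(T)\le\Lambda_h(T)+\Gamma_h(T)\le2\Lambda_h(T)$. ∎

### B.3 Proof of Theorem 5.1

Set $\bar g=\ln(A+T/(C+1))$ if $p=1$, and $\bar g=\ln(A+T)$ if $p=0$. Let $h^*$ be the least integer with
$$8^{h^*}\ge2\rho_0(1+C\bar g^2).$$

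Every $h\ge h^*$ is admissible. Indeed, $\rho\ge2\rho_0$ and $g_h(T)\le\bar g$, which give the first two conditions in (9). For the third, when $p=0$, use
$$\ln(A+V)\le\ln(A+C+1)+\ln\rho.$$
The right side is at most $\rho$. For $C=0$, this holds because $\rho_0$ is large. For $C\ge1$, it holds because $\rho\ge\rho_0\bar g^2$ and $\ln(A+C+1)\le\bar g+1$.

For $h\ge h^*$ we also have $\Lambda_h(T)\le8^h\bar g(\ln\bar g)^p$ and $\rho\ge8^{h-h^*}$. Lemma B.3 gives
$$R(T)\le2K\Lambda_{h^*}(T)+2K(2K+3)\sum_{h\ge h^*}\frac{\Lambda_{h+1}(T)}{64^{\,h-h^*}}\le c_\nu(1+C\bar g^2)\,\bar g\,(\ln\bar g)^p.$$
Substituting the two values of $\bar g$ proves both bounds. ∎
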